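# Best-in-Class Conditional Coverage and the Limits of Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction can attain coverage conditional on the past when its model of the score quantiles is correct. We determine what can be attained when the model is wrong, and at what computational cost. For bounded scores with bounded conditional densities and arbitrary dependence, one algorithm keeps adversarial long-run coverage and satisfies an oracle inequality for every unimodal Lipschitz loss on the conditional coverage gap and every translation-invariant family of score distributions. The leading term of each inequality is the smallest possible among algorithms that are consistent under well-specification. When the conditional densities lie between two positive constants of ratio $\kappa$, we find the exact approximation factor for the $L_p$ coverage error, for every $1\le p\le\infty$. For linear quantile models under the same density condition, we then prove a dichotomy. If $p$ is an even integer, an online algorithm attains the optimal factor in polynomial time. For every other finite $p$, no statistical query algorithm of polynomial cost attains it, even on i.i.d. data, and for $p<2$ every such algorithm loses a power of the dimension.

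## 1. Introduction

A model for the errors of a forecaster is no more likely to be correct than the forecaster itself. A few lagged scores may explain most of the variation in tomorrow's error, but rarely all of it. We should therefore ask that confidence sets be nearly conditionally valid whenever the model is nearly right.

Areces et al. (2025) show that gradient descent on the quantile loss has long-run coverage on adversarial data, and coverage conditional on the past when a linear quantile model is well-specified. Under mis-specification they seek a best-in-class substitute. For mixing processes, they prove convergence to the coverage of the quantile loss minimizer, and a simulation in their Appendix D.1 suggests that this is comparable to the best coverage in the class. Their theory does not compare the size of the two coverage errors.

The comparison is difficult because conditional coverage error is not the expectation of an observable loss. A set that overcovers on some rounds and undercovers on others can produce the same data as a perfectly valid one, so regret bounds do not apply.

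Our first result is that this ambiguity is the only statistical obstacle. Consider calibrating a single threshold on a mixture of two unlabeled regimes. The worst case of that elementary problem gives the best oracle inequality for general classes and arbitrarily dependent scores, and one algorithm attains it for all unimodal Lipschitz losses at once.

Our second result is that the computational picture depends sharply on the loss. The table summarizes the case of bounded scores whose conditional densities lie between two constants of ratio $\kappa$. Its last column concerns $d$-dimensional linear models. The lower bounds there hold for statistical query algorithms, with $\nu>0$ depending on $p$ and on the degree of the polynomial cost.

| $L_p$ coverage error | Optimal factor | Factor at polynomial cost |
|---|---|---|
| $p=1$ | $2$ | at least $d^{\nu}$ |
| $1<p<2$ | $C_{p,\kappa}$, see (6) | at least $d^{\nu}$ |
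| $p=2$ | $(\kappa+1)/(2\sqrt\kappa)$ | optimal |
| $p=4,6,\dots$ | $C_{p,\kappa}$ | optimal |
| other finite $p>2$ | $C_{p,\kappa}$ | strictly larger |
| $p=\infty$ | $1+\kappa$ | not studied here |

The paper is organized as follows.

- Section 3 presents two algorithms, monotone balancing and polynomial balancing.
- Section 4 shows that both have long-run coverage on every bounded sequence.
- Section 5 proves the oracle inequalities and matching lower bounds, including a guarantee at all sufficiently late times.
- Section 6 proves the computational dichotomy.

Appendix A discusses related work, and Appendix B contains all proofs.

## 2. Preliminaries

At time $t$ the learner picks a threshold $q_t\in[0,1]$ and reports the set $\{y: s_t(X_t,y)\le q_t\}$. It then observes the score $S_t=s_t(X_t,Y_t)$, which we assume throughout to lie in $(0,1]$. For a target $\alpha\in(0,1)$, write $\mathrm{err}_t=\mathbb 1\{S_t>q_t\}$ and $g_t=\alpha-\mathrm{err}_t$. *Long-run coverage* requires that on every sequence
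$$\Big|\frac1T\sum_{t=1}^T \mathrm{err}_t-\alpha\Big|=o(1).\tag{1}$$

For stochastic data, let $\mathcal F_{t-1}$ contain everything known when $q_t$ is chosen, possibly including $X_t$. The *coverage gap* of a threshold $q$ is
$$e_t(q):=\mathbb P(S_t\le q\mid\mathcal F_{t-1})-(1-\alpha),$$
so that $\mathbb E[g_t\mid\mathcal F_{t-1}]=e_t(q_t)$. *Conditional coverage* requires
$$e_t(q_t)\to0\quad\text{almost surely}.\tag{2}$$

Our online guarantees assume neither stationarity nor mixing. Sections 5.2 and 6 assume, for constants $0<\underline u<1<\bar u$, that
$$\text{the density of } S_t \text{ given } \mathcal F_{t-1}\text{ lies in }[\underline u,\bar u]\text{ on }[0,1],\qquad \kappa:=\bar u/\underline u.\tag{3}$$
This is a global version of the local density condition of Areces et al. (2025).

### 2.1. Definitions

**Predictors.** A class consists of $\mathcal F_{t-1}$-measurable thresholds $f_t(\theta)\in[0,1]$, jointly measurable in $\theta\in\Theta$, together with a prior $\pi$ on $\Theta$. It is *well-specified* if some $\theta$ has $e_t(f_t(\theta))=0$ for all $t$. For $r\in(0,1/2]$ and $\delta\in(0,1)$, put $\Theta(\theta,r)=\{\theta':\sup_t|f_t(\theta')-f_t(\theta)|\le r\}$ and
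$$K(\theta,r):=\log\frac{2}{r\,\pi(\Theta(\theta,r))},\qquad K_T:=K(\theta,r)+\log\frac1\delta+2\log\log_2(2T).$$

In a *linear class*, $f_t(\theta)$ is $\theta^\top Z_t$ clipped to $[0,1]$, where $\theta,Z_t\in\mathbb R^d$ have norm at most $R$, with $R\ge1$, and $\pi$ is uniform on the ball. Shrinking the ball toward $\theta$ by the factor $r/(2R^2)$ shows that $K(\theta,r)\le(d+1)\log(2R^2/r)$.

**Losses.** A *loss* is an $L$-Lipschitz function $\ell\ge0$ of the gap with $\ell(0)=0$, non-increasing to the left of $0$ and non-decreasing to the right. For $1\le p<\infty$ we write
$$\mathcal E_p(q)=\Big(\frac1T\sum_{t=1}^T|e_t(q_t)|^p\Big)^{1/p},$$
and $\mathcal E_p(\theta)$ for the same quantity with $f_t(\theta)$ in place of $q_t$. An algorithm is *consistent* for a class if $\mathcal E_1(q)\to0$ almost surely whenever the class is well-specified and the scores are independent with uniformly bounded densities.

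**Shapes.** A *shape family* $\mathcal G$ is a nonempty set of compactly supported distribution functions with bounded densities that is closed under translation. A process *has shape* $\mathcal G$ if, for some constant $b>0$, every conditional law of $bS_t$ lies in $\mathcal G$. Examples range from a single location family to all such distributions.

## 3. Algorithms

Both of our methods are forms of defensive forecasting (Vovk et al., 2005). A continuous function $H_t(q)$ summarizes the evidence that $q$ would overcover, and the learner plays a threshold at which this evidence is balanced.

---

**Algorithm 1** Balancing

**for** $t=1,2,\dots$ **do**

1. Form $H_t:[0,1]\to\mathbb R$ from the available information.
2. If $H_t(0)\ge0$, set $q_t=0$. Otherwise, if $H_t(1)\le0$, set $q_t=1$. Otherwise let $q_t$ be a zero of $H_t$.
3. Observe $\mathrm{err}_t$.

**end for**

---

The threshold $0$ always errs and the threshold $1$ never does, so $g_tH_t(q_t)\le0$ for every score.

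**Example 3.1.** *Monotone balancing (MB).* A *test* is a triple $(\theta,c,\eta)$. It is *active* at $q$ if $\eta(q-f_t(\theta)-c)>0$, and $a_t(q)$ denotes the indicator of this event. Under the prior $\Pi$ the coordinates are independent, with $\theta\sim\pi$, $c$ uniform on $[-2,2]$, and mass $1/(2j(j+1))$ on each of $\eta=\pm2^{-j}$ for $j\ge1$. Starting from $W_0=1$, set
$$H_t(q)=\int\eta\,a_t(q)\,W_{t-1}\,d\Pi,\qquad W_t=W_{t-1}\big(1+\eta\,a_t(q_t)\,g_t\big).$$
The method does not use the horizon, the loss, or any density bound. It integrates over $\Theta$, and we make no claim that it is efficient in high dimension.

**Example 3.2.** *Polynomial balancing (PB) of degree $k$.* For a linear class, let $\Phi_t(q)=(1,q,Z_t)^{\otimes k}$ and
$$V_t=\sum_{s\le t}g_s\Phi_s(q_s),\qquad H_t(q)=\langle V_{t-1},\Phi_t(q)\rangle.$$
We locate the zero by bisection and stop once $|H_t|\le1$, so that $g_tH_t(q_t)\le1$. For fixed $k$, round $t$ takes $O(d^k+\log(2Rt))$ arithmetic operations.

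## 4. Guarantees under adversarial data

Both methods satisfy (1). The proof is in Section B.1.

**Theorem 4.1.** *For every sequence of scores in $(0,1]$ and every $T$,*
$$\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\le\begin{cases}7\sqrt{\log(4\log_2^2(2T))/T}&\text{for MB},\\[2pt] (2R)^k\sqrt{2/T}&\text{for PB}.\end{cases}$$

The bound for MB does not depend on the class. A faster polynomial rate would force slower conditional coverage even on i.i.d. data (Gui et al., 2026; Liang et al., 2026b).

## 5. Guarantees under mis-specification

### 5.1. General losses

A *two-regime problem* consists of $G_1,G_2\in\mathcal G$, positive weights with $\lambda_1+\lambda_2=1$, and a threshold $\bar q$ with $\sum_i\lambda_iG_i(\bar q)=1-\alpha$. The conditional loss of a threshold $q$ in this problem is
$$\mathcal L(q)=\sum_{i=1}^2\lambda_i\,\ell\big(G_i(q)-1+\alpha\big).$$
Marginal calibration incurs $\mathcal L(\bar q)$, whereas the best constant threshold incurs $\min\mathcal L$. The *profile* $\Psi_{\mathcal G,\ell}$ is the least concave non-decreasing function on $[0,\infty)$ such that
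$$\mathcal L(\bar q)\le\Psi_{\mathcal G,\ell}(\min\mathcal L)\quad\text{for every two-regime problem}.\tag{4}$$

The definition involves neither the class nor the dependence across time. The next two theorems, proved in Sections B.2 and B.3, show that it is nevertheless the exact price of mis-specification.

**Theorem 5.1.** *Let the conditional densities be bounded by $\bar u$. With probability at least $1-\delta$, MB satisfies*
$$\frac1T\sum_{t=1}^T\ell(e_t(q_t))\le\Psi_{\mathcal G,\ell}\Big(\frac1T\sum_{t=1}^T\ell\big(e_t(f_t(\theta))\big)+2L\bar ur\Big)+14L\sqrt{\frac{K_T}{T}}$$
*simultaneously for all $T,\theta,r$, all losses $\ell$, and all $\mathcal G$ such that the process has shape $\mathcal G$.*

**Theorem 5.2.** *Fix $\mathcal G$, $\ell$, $\varepsilon\ge0$ and $\gamma>0$. There is a two-dimensional linear class with the following property. For every consistent algorithm, there is a process of shape $\mathcal G$ with independent scores on which some $\theta$ has limiting average loss at most $\varepsilon$, while the algorithm almost surely has limiting average loss at least $\Psi_{\mathcal G,\ell}(\varepsilon)-\gamma$.*

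A consistent algorithm that is told the loss, the shape family and the level of mis-specification therefore cannot improve on the leading term of MB. For linear classes, taking $r=1/(2\bar uT)$ makes the last term in Theorem 5.1 of order $\sqrt{(d\log(2\bar uRT)+\log(1/\delta))/T}$.

**Example 5.3.** *No shape constraint.* Let $\mathcal G$ be the largest shape family and $\bar\alpha=\max\{\alpha,1-\alpha\}$. The absolute and squared losses have profiles
$$2\min\{\varepsilon,\alpha(1-\alpha)\}\qquad\text{and}\qquad\min\Big\{\tfrac12\big(\varepsilon+\sqrt{\varepsilon^2+4\bar\alpha^2\varepsilon}\big),\ \alpha(1-\alpha)\Big\}.$$
The second is of order $\sqrt\varepsilon$ near zero, so the squared loss admits no multiplicative guarantee without further assumptions.

### 5.2. Exact factors

We now assume (3). Let $C_{p,\kappa}$ be the least $C$ such that
$$\sum_{i=1}^2\lambda_i|x_i|^p\le C^p\sum_{i=1}^2\lambda_i|x_i-\rho_ic|^p\tag{5}$$
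whenever $\sum_i\lambda_ix_i=0$, $\rho_i\in[\underline u,\bar u]$ and $c\in\mathbb R$, with weights $\lambda_i$ as above. The following lemma turns (5) into a pointwise inequality. We prove it, together with the next two theorems, in Section B.4.

**Lemma 5.4.** *We have $C_{1,\kappa}=2$ and, for $1<p<\infty$ and $p'=p/(p-1)$,*
$$C_{p,\kappa}=\max_{\substack{0<\lambda<1\\1\le s\le\kappa}}\frac{\big(\lambda^{p-1}+(1-\lambda)^{p-1}\big)^{1/p}\big(s^{p'}\lambda^{p'-1}+(1-\lambda)^{p'-1}\big)^{1/p'}}{s\lambda+1-\lambda}>1.\tag{6}$$
*For each $p\in[1,\infty)$ there is $a_p>0$, with $a_p/\underline u^{p-1}$ depending only on $p$ and $\kappa$, such that for all $x,\Delta\in\mathbb R$ and $\rho\in[\underline u,\bar u]$,*
$$|x|^p\le C_{p,\kappa}^p|x-\rho\Delta|^p+a_p\,x\,\mathrm{sign}(\Delta)|\Delta|^{p-1}.\tag{7}$$

**Theorem 5.5.** *Assume (3). With probability at least $1-\delta$, for all $T,\theta,r$ and all $p\in[1,\infty)$, MB satisfies*
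$$\mathcal E_p(q)\le C_{p,\kappa}\big(\mathcal E_p(\theta)+2\bar ur\big)+c_{p,\kappa}\Big(\frac{K_T\log(eT)}{T}\Big)^{1/\max\{p,2\}},$$
*where $c_{p,\kappa}$ depends only on $p$ and $\kappa$. Conversely, for the class of constant thresholds, if an algorithm has $\limsup_T[\mathcal E_p(q)-C\min_\theta\mathcal E_p(\theta)]\le0$ almost surely on every process satisfying (3), then $C\ge C_{p,\kappa}$.*

The case $p=\infty$ concerns individual times, and is the direct analogue of (2).

**Theorem 5.6.** *Assume (3), and let $\gamma\in(0,1]$ and $r=\gamma/(5\bar u)$. With probability at least $1-\delta$, for every $\theta$ and $\varepsilon$ with $\sup_t|e_t(f_t(\theta))|\le\varepsilon$, MB has $|e_t(q_t)|\le(1+\kappa)\varepsilon+\gamma$ at all but*
$$\frac{300\kappa^2}{\gamma^2}\Big(K(\theta,r)+\log\frac{25\kappa^2}{\gamma^2\delta}\Big)$$
*times $t\in\mathbb N$. If $K$ is always finite, then almost surely*
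$$\limsup_t|e_t(q_t)|\le(1+\kappa)\inf_\theta\limsup_t|e_t(f_t(\theta))|.$$
*No algorithm achieves a smaller factor in the last display, even for constant thresholds.*

For a well-specified linear class, this gives (2) under (3) with no eigenvalue condition on the features.

## 6. Guarantees under computational constraints

By (7), an algorithm attains $C_{p,\kappa}$ once its gaps have no positive correlation with $\mathrm{sign}(\Delta_t)|\Delta_t|^{p-1}$, where $\Delta_t=q_t-f_t(\theta)$. For $p=2$ the corresponding observable sum is $\sum_tg_t\Delta_t$, the linearized regret of the quantile loss, which is what gradient descent controls. In general this function of $\Delta_t$ is a polynomial exactly when $p$ is an even integer. We use this fact in Section B.5 to prove the following.

**Theorem 6.1.** *Assume (3), and run PB of degree $k$ on a linear class. For every even integer $2\le p\le k+1$,*
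$$\mathbb E\Big[\mathcal E_p(q)-C_{p,\kappa}\min_\theta\mathcal E_p(\theta)\Big]_+\le\Big(\frac{2a_p(2R)^{2k}}{\sqrt T}\Big)^{1/p},$$
*where the minimum is over those $\theta$ with $\theta^\top Z_t\in[0,1]$ for all $t\le T$.*

We prove the converse in the statistical query (SQ) model of Kearns (1998), which includes methods that access the data through approximate population gradients of bounded size.

Let the pairs $(X_t,S_t)$ be i.i.d. and satisfy (3), with $X_t$ known before the threshold is chosen. Take a linear class with $Z=Z(X)$ and $R=d$. For a threshold rule $h$, let $\mathcal E_p(h)$ be the $L_p$ norm of $\mathbb P(S\le h(X)\mid X)-(1-\alpha)$. Let $\mathrm{OPT}_p$ be its minimum over the linear rules with values in $[0,1]$.

An SQ algorithm of *cost* $N$ adaptively asks for at most $N$ expectations $\mathbb E\psi(X,S)$ with $|\psi|\le1$. It receives each up to an arbitrary error of at most $1/N$, and outputs any rule $h$. It *has factor* $C(d)$ if, given $\gamma\in(0,1)$, it always ensures
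$$\mathbb E\,\mathcal E_p(h)\le C(d)\,\mathrm{OPT}_p+\gamma.$$
Its cost is *polynomial* if $N\le(d/\gamma)^A$ for a fixed positive integer $A$ and all $d\ge2$.

**Theorem 6.2.** *Fix $\alpha,\underline u,\bar u$ and $p\in[1,\infty)$.*

*(i) If $p$ is an even integer, an SQ algorithm of polynomial cost has factor $C_{p,\kappa}$.*

*(ii) Otherwise, every SQ algorithm of polynomial cost has $\limsup_dC(d)>C_{p,\kappa}$.*

*(iii) If $p<2$, every such algorithm has $C(d)\ge d^\nu$ for infinitely many $d$, where $\nu>0$ depends only on $p$ and $A$.*

The obstacle is not a shortage of data. Run MB with $r=\delta=1/T$ and output its rule from a uniformly random round. By Theorem 5.5 and Minkowski's inequality, this attains $C_{p,\kappa}$ from polynomially many samples for each fixed $p$.

The lower bounds are proved in Section B.6. Part (iii) rests on the following lemma, proved in Section B.7 using ranks of random binary matrices. It says that, below $p=2$, a function whose Fourier coefficients are all tiny can be very close to a Fourier-sparse one.

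**Lemma 6.3.** *Let $a\ge2$ and $J\ge1$ be integers, $n=a^2J$ and $d=2^{2a^2J^2}$. There are real functions $f,m$ on $\mathbb F_2^{n\times n}$, with the uniform measure, such that:*

*(i) $\hat f$ is supported on a set of at most $d$ characters, which includes the constant one and on which $\hat m$ vanishes;*

*(ii) $\|f\|_\infty,\|m\|_\infty=O(\sqrt d)$ and $\|\hat m\|_\infty^2=O(d^{1-a/2})$;*

*(iii) $\|m\|_1\ge1$, and $\|m-f\|_p\le2^{-(1/p-1/2)J^2+O(J)}$ for each fixed $p\in[1,2)$.*

The lemma also yields i.i.d. data on which the exact quantile loss minimizer has mean absolute coverage error $d^{\Omega(1)}$ times that of the best linear predictor. The agreement that Areces et al. (2025) observed in simulation therefore does not hold in general.

## 7. Conclusion

For bounded scores with bounded densities, the statistical price of mis-specification is that of marginally calibrating a mixture of two regimes, and one algorithm pays no more than this for all unimodal Lipschitz losses. Under (3), polynomial-cost SQ algorithms attain the optimal $L_p$ factor, for finite $p$, exactly when $p$ is even.

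Two computational questions remain open. For non-even $p>2$, we exclude the optimal factor but not every constant factor. For $p<2$, our exponent $\nu$ decreases with $A$, and we do not know whether it must.

# A. Related work

Gibbs & Candès (2021) introduced the adversarial guarantee (1). Angelopoulos et al. (2024) combined it with convergence on i.i.d. data, and Areces et al. (2025) with conditional coverage on dependent data. Gui et al. (2026) and Liang et al. (2026b) determine the tradeoff between the two guarantees for i.i.d. scores, and Liang et al. (2026a) study the cumulative absolute gap for independent data with drift. Offline, Kiyani et al. (2024) study mean squared conditional error, while Min et al. (2026) and Isaev et al. (2026) bound conditional miscoverage through the accuracy of an estimated score or quantile. Our subject is the exact worst-case relation between a learner's coverage error and that of the best predictor in a wrong model.

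The algorithms are assembled from known ideas. PB is the kernel method of Vovk et al. (2005), applied to coverage errors with a polynomial kernel. MB is a relative of probabilistic bisection (Horstein, 1963) and of weighted-median methods for hypothesis selection (Zou, 2026; Aamand et al., 2026). The factor 2 at $p=1$ parallels the optimal factor in total variation density estimation (Bousquet et al., 2019). Formula (6) reduces to the Kantorovich constant at $p=2$, and to the projection constant of Franchetti (1990) at $\kappa=1$. Omnipredictors (Gopalan et al., 2022; Kim et al., 2026) also serve many losses at once, but their losses are observable and the leading factor is 1.

Our SQ reduction follows the Fourier method of Blum et al. (1994), and hides labels in a continuous covariate as in Barber (2020). The link between polynomial approximation and SQ complexity behind Theorem 6.2(ii) appears for other losses in Diakonikolas et al. (2021). Even exponents are also exceptional in subspace sketching (Li et al., 2020). Lemma 6.3 uses the bilinear forms scheme of Delsarte (1978). It is close in spirit to the theorem of Bourgain (1992) that the uniform approximation function of $L_p$, $p\ne2$, is not polynomially bounded.

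# B. Deferred proofs for Sections 4, 5, and 6

## B.1. Proof of Theorem 4.1

For PB, $\|\Phi_t\|\le(2R)^k$ and $g_tH_t(q_t)\le1$ give $\|V_t\|^2\le\|V_{t-1}\|^2+2+(2R)^{2k}$. Hence
$$\|V_T\|\le(2R)^k\sqrt{2T}.\tag{8}$$
One entry of $V_T$ is $\sum_tg_t$, which gives the stated bound.

For MB we use two results that later proofs also need. Let $\mathcal B$ be a set of tests with a common $\eta$ and $\Pi(\mathcal B)>0$, and let $\bar a_t$ be the $\Pi$-average of $a_t(q_t)$ over $\mathcal B$.

**Proposition B.1.** *On every sequence, $\sum_{t\le T}\bar a_t(\eta g_t-\eta^2/4)\le3\log(1/\Pi(\mathcal B))$. For stochastic data, with probability at least $1-\delta$, for all $T$ and $\mathcal B$,*
$$\sum_{t\le T}\bar a_t\big(\eta e_t(q_t)-\eta^2/4\big)\le3\log\frac1{\delta\,\Pi(\mathcal B)}.\tag{9}$$

**Claim B.2.** *Let $|x_t|\le1$, $\bar a_t\in[0,1]$ and $K\ge1$. Suppose that $\sum_{t\le T}\bar a_t(\eta x_t-\eta^2/4)\le3K+3\log(2j(j+1))$ for every $\eta=2^{-j}$, $j\ge1$. Then $\sum_{t\le T}\bar a_tx_t\le7\sqrt{K'n}$, where $n=\sum_{t\le T}\bar a_t$ and $K'=K+2\log\log_2(2T)$.*

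Tests with $\eta>0$ and $c<-1$ are always active, as are those with $\eta<0$ and $c>1$. Apply both results to these sets, with $K=\log4$ and $x_t=\pm g_t$, to obtain the theorem.

**Demonstrating Proposition B.1.** We have $\int W_t\,d\Pi-\int W_{t-1}\,d\Pi=g_tH_t(q_t)\le0$, so $\int W_T\,d\Pi\le1$. Put
$$v=(1+\eta\alpha)(1+\eta(\alpha-1))\in(0,3/2],\qquad \xi_t(x)=a_t(q_t)\,\frac{\eta x-\eta^2\alpha(1-\alpha)}{v}.$$
Checking the two values of $g_t$ shows that $1-\xi_t(g_t)=W_{t-1}/W_t$. Since $\xi_t$ is affine and predictable,
$$M_T=\prod_{t\le T}\frac{1-\xi_t(g_t)}{1-\xi_t(e_t(q_t))}$$
is a positive martingale with mean one, and so is $\int M_T\,d\Pi$. By Ville's inequality, $\sup_T\int M_T\,d\Pi\le1/\delta$ with probability at least $1-\delta$.

From $-\log(1-x)\ge x$ we obtain
$$\log W_T\ge\sum_{t\le T}\xi_t(g_t),\qquad\log W_T+\log M_T\ge\sum_{t\le T}\xi_t(e_t(q_t)).$$
By Jensen's inequality, the average of $\log W_T$ over $\mathcal B$ is at most $\log(1/\Pi(\mathcal B))$. On the event above, that of $\log M_T$ is at most $\log(1/(\delta\Pi(\mathcal B)))$. Multiply by $v$ and use $\alpha(1-\alpha)\le1/4$.

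**Demonstrating Claim B.2.** If $n<48K'$, the sum is at most $n\le7\sqrt{K'n}$. Otherwise $\eta_*=\sqrt{12K'/n}\le1/2$, and we pick $\eta=2^{-j}\in(\eta_*/2,\eta_*]$. Then $2j\le\log_2T$, so $2j(j+1)\le\log_2^2(2T)$. The sum is thus at most $\eta n/4+3K'/\eta\le3\sqrt{K'n}$. ∎

## B.2. Proof of Theorem 5.1

Work on the event of (9), and fix $T,\theta,r$ with $K(\theta,r)<\infty$. Let $\mathbb Q$ denote expectation over three independent draws: $t$ uniform on $\{1,\dots,T\}$, $\theta'$ from $\pi$ conditioned on $\Theta(\theta,r)$, and $\zeta$ uniform on $[-r,r]$. Define
$$\Delta=q_t-f_t(\theta')-\zeta,\qquad E=e_t(q_t),\qquad E'=e_t(q_t-\Delta).$$
Then $|E'-e_t(f_t(\theta))|\le2\bar ur$, and $\Delta$ has no atoms.

For $|c|\le3/2$, apply (9) and Claim B.2 to the sets $\Theta(\theta,r)\times[c-r,c+r]\times\{\eta\}$. With $\epsilon_T=49K_T/T$, this gives
$$\mathbb Q[E\,\mathbb 1_{\Delta>c}]\le\sqrt{\epsilon_T\,\mathbb Q(\Delta>c)},\qquad-\mathbb Q[E\,\mathbb 1_{\Delta<c}]\le\sqrt{\epsilon_T\,\mathbb Q(\Delta<c)}.\tag{10}$$
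Because $|\Delta|\le3/2$, these inequalities hold for all $c$.

Rescaling $\mathcal G$ does not change its profile, so assume that the conditional laws lie in $\mathcal G$. Let $x\mapsto ax+b$ be a supporting line of $\Psi_{\mathcal G,\ell}$ at the positive argument in the theorem. Then $a,b\ge0$.

Call $(x,y,\Delta)$ *feasible* if $x=G(q)-1+\alpha$ and $y=G(q-\Delta)-1+\alpha$ for some $G\in\mathcal G$ and $q\in\mathbb R$. For such a triple write $h=\ell(x)-a\ell(y)-b$.

**Claim B.3.** *If two feasible triples have $x_1>0>x_2$ and $\Delta_1\le\Delta_2$, then $h_1/x_1\le h_2/x_2$.*

**Claim B.4.** *There is a non-decreasing $\phi:\mathbb R\to[-L,L]$ with $h\le\phi(\Delta)x$ for every feasible triple.*

The triple $(E,E',\Delta)$ is feasible, so $\mathbb Q\ell(E)\le a\,\mathbb Q\ell(E')+b+\mathbb Q[\phi(\Delta)E]$. Now $\phi=\int_0^L(\mathbb 1_{\phi>v}-\mathbb 1_{\phi<-v})\,dv$, and these level sets are half-lines, possibly empty or all of $\mathbb R$. Hence (10) gives $\mathbb Q[\phi(\Delta)E]\le2L\sqrt{\epsilon_T}$, which proves the theorem.

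**Demonstrating Claim B.3.** Translate the two distributions so that both thresholds are $0$. With weights $(\lambda_1,\lambda_2)$ proportional to $(|x_2|,x_1)$, they form a two-regime problem with $\bar q=0$.

Let $c$ be the point of $[\Delta_1,\Delta_2]$ nearest to $0$, and put $y_i'=G_i(-c)-1+\alpha$. Either $c=\Delta_1$ and $y_1'=y_1$, or $\Delta_1<c\le0$ and $0<x_1\le y_1'\le y_1$. Likewise, either $y_2'=y_2$ or $y_2\le y_2'\le x_2<0$. In every case $\ell(y_i')\le\ell(y_i)$. By (4),
$$\sum_i\lambda_i\ell(x_i)=\mathcal L(0)\le a\mathcal L(-c)+b\le a\sum_i\lambda_i\ell(y_i)+b.$$
This says that $|x_2|h_1+x_1h_2\le0$, which is the claim.

**Demonstrating Claim B.4.** Let $\phi(\Delta)$ be the supremum of $-L$ and of the ratios $h_1/x_1$ over feasible triples with $x_1>0$ and $\Delta_1\le\Delta$. This function is non-decreasing, and it is at most $L$ because $h\le L|x|$.

For $x>0$ the inequality holds by definition, and for $x=0$ we have $h\le0$. For $x<0$, the bound $h/x\ge-L$ and Claim B.3 give $h/x\ge\phi(\Delta)$. ∎

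## B.3. Proofs of Theorem 5.2 and Example 5.3

Take two two-regime problems, indexed by $z\in\{1,2\}$, with distributions $G_{z,i}$ on $(0,1]$, weights $\lambda_{z,i}$ and thresholds $\bar q_z$. Let $z_t$ be a deterministic sequence with limiting frequencies $w_z$.

**Lemma B.5.** *Suppose that an algorithm has $\mathcal E_1(q)\to0$ almost surely when the $S_t$ are drawn independently from the mixtures $\sum_i\lambda_{z_t,i}G_{z_t,i}$. Then there is a deterministic sequence $i_t$ such that $(z_t,i_t)$ has limiting frequencies $w_z\lambda_{z,i}$ and, when $S_t\sim G_{z_t,i_t}$ independently,*
$$\frac1T\sum_{t\le T}|e_t(q_t)-e_t(\bar q_{z_t})|\to0\quad\text{almost surely}.$$
*If the algorithm satisfies (2) on the mixtures, the sequence can be chosen so that the summands themselves tend to zero.*

*Proof.* Draw the labels $i_t$ independently with probabilities $\lambda_{z_t,i}$, and do not show them to the algorithm. The scores then follow the mixtures. Since both distribution functions are non-decreasing, for every $q$,
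$$\sum_i\lambda_{z,i}|G_{z,i}(q)-G_{z,i}(\bar q_z)|=\Big|\sum_i\lambda_{z,i}G_{z,i}(q)-1+\alpha\Big|.$$
So $|G_{z_t,i_t}(q_t)-G_{z_t,i_t}(\bar q_{z_t})|$ converges in the required sense almost surely. By Fubini's theorem and the law of large numbers, almost every label sequence has the stated properties. ∎

**Demonstrating Theorem 5.2.** By its definition as a least concave non-decreasing majorant, $\Psi_{\mathcal G,\ell}(\varepsilon)$ is the supremum of $\sum_zw_z\mathcal L_z(\bar q_z)$ over finite mixtures of problems with $\sum_zw_z\min\mathcal L_z\le\varepsilon$. For a fixed list of problems this is a linear program in $w\ge0$ with two constraints, so two problems suffice.

Choose two that come within $\gamma$ of the supremum. Apply one increasing affine map to place their supports, their thresholds and their minimizers in $(0,1]$. Let $Z_t$ be the $z_t$-th basis vector of $\mathbb R^2$ and $R=2$. This class is well-specified for the mixtures, so Lemma B.5 applies to any consistent algorithm.

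On the resulting process, the algorithm's average loss tends to $\sum_zw_z\mathcal L_z(\bar q_z)$. The predictor whose coordinates minimize $\mathcal L_1$ and $\mathcal L_2$ has limiting loss at most $\varepsilon$.

**Demonstrating Example 5.3.** Problems with zero gaps at $\bar q$ impose only $\Psi\ge0$. Otherwise let the gaps be $a\in(0,\alpha]$ and $-b\in[\alpha-1,0)$, so that the weights are proportional to $(b,a)$. Raising the threshold cannot reduce the first regime's loss, and lowering it cannot reduce the second's. Therefore
$$\mathcal L(\bar q)=\frac{b\ell(a)+a\ell(-b)}{a+b},\qquad\min\mathcal L\ge\frac{\min\{b\ell(a),a\ell(-b)\}}{a+b}.$$
Equality holds for piecewise linear $G_i$ such that $G_1$ is flat on $[\bar q,\bar q+1]$, $G_2$ is flat on $[\bar q-1,\bar q]$, and $G_1(\bar q-1)=G_2(\bar q+1)=1-\alpha$.

For the absolute loss, the two quantities are $2x$ and $x$, where $x=ab/(a+b)$ ranges over $(0,\alpha(1-\alpha)]$. For the squared loss they are $y=ab$ and $y^2/(y+\max\{a,b\}^2)$. Each $y\in(0,\alpha(1-\alpha)]$ is attained with the largest possible value $\max\{a,b\}=\bar\alpha$. Solving $\varepsilon=y^2/(y+\bar\alpha^2)$ gives the stated function, which is concave. ∎

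## B.4. Proofs for Section 5.2

**Demonstrating Lemma 5.4.** By scaling and symmetry, take weights $(\lambda,1-\lambda)$, $x=(1-\lambda,-\lambda)$ and $s=\rho_1/\rho_2\in[1,\kappa]$. In the weighted inner product, $\psi=(1-\lambda,-s\lambda)$ spans the annihilator of $\rho$. Duality gives
$$\min_c\|x-c\rho\|_p=\langle x,\psi\rangle/\|\psi\|_{p'}.$$
Thus $C_{p,\kappa}$ is the supremum of $\|x\|_p\|\psi\|_{p'}/\langle x,\psi\rangle$.

For $p=1$ this ratio is $2\max\{1-\lambda,s\lambda\}/(1-\lambda+s\lambda)$, with supremum $2$. For $p>1$ it is the ratio in (6). That ratio extends continuously to $\lambda\in\{0,1\}$ with value $1$, and exceeds $1$ at $\lambda=1/2$, $s=\kappa$. So its maximum is attained with $0<\lambda<1$. For $p=2$ the maximizer is $s=\kappa$, $\lambda=1/(1+\kappa)$, which gives the value in the table.

Next put $h(x,\rho)=|x|^p-C_{p,\kappa}^p|x-\rho|^p$. Inequality (5) with $c=1$ says that $h(x_1,\rho_1)/x_1\le h(x_2,\rho_2)/x_2$ whenever $x_1>0>x_2$. Hence $a_p:=\sup_{x>0,\rho}h(x,\rho)/x$ is finite, and $h(x,\rho)\le a_px$ for all $x$. Taking $x=\rho$ shows that $a_p>0$, and rescaling shows that $a_p/\underline u^{p-1}$ depends only on $p$ and $\kappa$.

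This proves (7) for $\Delta=1$. For other $\Delta\ne0$, apply it to $x/\Delta$ and multiply by $|\Delta|^p$. The case $\Delta=0$ is immediate.

**Demonstrating the upper bound in Theorem 5.5.** Use the notation of Section B.2, but extend $e_t$ outside $[0,1]$ with slope $\underline u$. Then $E'=E-\rho\Delta$ for some $\rho\in[\underline u,\bar u]$, and $\|E'\|_p\le\mathcal E_p(\theta)+2\bar ur$, with norms taken under $\mathbb Q$.

Let $U$ be the survival function of $\Delta$ evaluated at $\Delta$, which is uniform on $(0,1)$. Put $\xi=\min\{1,\sqrt{\epsilon_T/U}\}$. With $P=\mathbb Q(\Delta>c)$, inequality (10) and $|E|\le1$ give
$$\mathbb Q[E\,\mathbb 1_{\Delta>c}]\le\min\{P,\sqrt{\epsilon_TP}\}\le\mathbb Q[\xi\,\mathbb 1_{\Delta>c}].$$
Integrate over $c>0$ against $(p-1)c^{p-2}\,dc$, or take $c=0$ if $p=1$. Hölder's inequality then yields
$$\mathbb Q[E|\Delta|^{p-1}\mathbb 1_{\Delta>0}]\le\|\xi\|_p\|\Delta\|_p^{p-1}.$$
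The negative side is symmetric, so (7) gives
$$\|E\|_p^p-C_{p,\kappa}^p\|E'\|_p^p\le2a_p\|\xi\|_p\|\Delta\|_p^{p-1}.$$

We may assume $\|E\|_p>C_{p,\kappa}\|E'\|_p$. The left side is then at least $\|E\|_p^{p-1}(\|E\|_p-C_{p,\kappa}\|E'\|_p)$, and $\underline u\|\Delta\|_p\le2\|E\|_p$. Hence
$$\|E\|_p\le C_{p,\kappa}\|E'\|_p+2^pa_p\underline u^{1-p}\|\xi\|_p.$$
Finally, $\xi\le1$ and $\|\xi\|_2^2\le\epsilon_T\log(eT)$, so $\|\xi\|_p\le(\epsilon_T\log(eT))^{1/\max\{p,2\}}$.

**Demonstrating the upper bounds in Theorem 5.6.** Put $c=\varepsilon/\underline u+3r$. A time with $e_t(q_t)>(1+\kappa)\varepsilon+\gamma$ has $q_t-f_t(\theta)>c+2r$, so we may assume $c+2r<1$. Take
$$\mathcal B=\Theta(\theta,r)\times[c-r,c+r]\times\{\eta\},\qquad\eta=2^{-j}\in(\underline ur,2\underline ur].$$
Every such time has $\bar a_t=1$. Moreover, $\bar a_t>0$ implies $q_t-f_t(\theta)>c-2r$, and hence $e_t(q_t)\ge\underline ur$. Each term of (9) is therefore at least $\bar a_t(\underline ur)^2/2$.

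Since $\underline ur=\gamma/(5\kappa)$ and $2j(j+1)\le4^j\le25\kappa^2/\gamma^2$, the number of these times is at most half the stated bound. Undercoverage is symmetric.

If $|e_t(f_t(\theta))|\le\varepsilon$ holds only for large $t$, finitely many terms are affected and the count is still finite. The event of (9) does not depend on $\theta,\varepsilon$ or $\gamma$, so letting $\gamma$ and $\delta$ tend to zero proves the almost sure bound.

**Demonstrating the lower bounds.** We first set up a construction that Section B.6 also uses. Let $\bar q=1-\alpha$ and fix $\rho_1,\rho_2\in[\underline u,\bar u]$. For small $b>0$, consider continuous functions on $[0,1]$ that are linear between the knots $0,\bar q-b,\bar q+b,1$.

Let $G_i^0$ be the distribution function of this form that equals $1-\alpha+\rho_i(q-\bar q)$ on the middle piece. Let $\beta$ be the function of this form that equals $1$ on the middle piece and $0$ at both endpoints. Fix $b$ so small that the outer slopes of $G_i^0$ lie in $(\underline u,\bar u)$. For all sufficiently small $|z|$,
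$$G_i^0+z\beta\ \text{ satisfies (3), and its gap at }\bar q-c\text{ is }z-\rho_ic\text{ whenever }|c|\le b.\tag{11}$$

Given $\lambda_i,x_i,\rho_i,c$ as in (5), take $G_i=G_i^0+\tau x_i\beta$ with $\tau>0$ small. The mixture satisfies (3) and has quantile $\bar q$, so an algorithm with any finite factor meets the hypothesis of Lemma B.5, used with a single problem. On the resulting process, $\mathcal E_p(q)\to\tau\|x\|_p$, while the constant $\bar q-\tau c$ has limiting error $\tau\|x-c\rho\|_p$. Thus the factor satisfies (5), which completes Theorem 5.5.

For Theorem 5.6, use the last part of Lemma B.5 with $x=(1-\lambda,-\lambda)$, $\rho=(\bar u,\underline u)$ and $c=1/(\underline u+\bar u)$. As $\lambda\to0$, we have $\max_i|x_i|\to1$ and $\max_i|x_i-\rho_ic|\to1/(1+\kappa)$. ∎

## B.5. Proofs of Theorems 6.1 and 6.2(i)

Let $\bar V_T=\sum_{t\le T}e_t(q_t)\Phi_t(q_t)$. The increments of $V_T-\bar V_T$ are martingale differences with second moment at most $(2R)^{2k}/4$. With (8), this gives $\mathbb E\|\bar V_T\|\le2(2R)^k\sqrt T$.

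For $\theta$ as in the theorem, $\Delta_t=\langle(0,1,-\theta),(1,q_t,Z_t)\rangle$. Padding with copies of the first basis vector writes $\Delta_t^{p-1}$ as the inner product of $\Phi_t(q_t)$ with a tensor that does not depend on $t$ and has norm at most $(2R)^k$. Since $p$ is even, averaging (7) gives
$$\mathcal E_p(q)^p\le C_{p,\kappa}^p\mathcal E_p(\theta)^p+a_p(2R)^k\|\bar V_T\|/T$$
for all such $\theta$ at once. Take $p$-th roots and apply Jensen's inequality to obtain Theorem 6.1.

For Theorem 6.2(i), run PB with $k=p-1$ on expectations. The tensor $V_{t-1}$ defines a threshold rule $h_t$. Let $v_t=\mathbb E[g\,\Phi(h_t(X))]$, where $g=\alpha-\mathbb 1\{S>h_t(X)\}$. Query the $(d+2)^k$ entries of $v_t$ to obtain $\hat v_t$ with $\|\hat v_t-v_t\|\le1/T$, and set $V_t=V_{t-1}+\hat v_t$.

We have $\langle V_{t-1},v_t\rangle\le1$ and $\|V_{t-1}\|/T\le(2d)^k+1$. Each step therefore increases $\|V_t\|^2$ by $O((2d)^{2k})$, so $\|\sum_tv_t\|=O((2d)^k\sqrt T)$. As above,
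$$\frac1T\sum_{t\le T}\mathcal E_p(h_t)^p\le C_{p,\kappa}^p\mathrm{OPT}_p^p+O\big(a_p(2d)^{2k}/\sqrt T\big).$$
Output $h_t$ for a uniformly random $t$. It suffices to take $T$ polynomial in $d/\gamma$. ∎

## B.6. Proof of Theorem 6.2(ii) and (iii)

Both parts follow from one reduction. Fix $\lambda_i,x_i,\rho_i$ as in (5), and let $I$ equal $i$ with probability $\lambda_i$. Let $\Gamma$ be a finite vector space over $\mathbb F_2$. Norms below average over $I$ and an independent uniform point of $\Gamma$.

**Proposition B.6.** *Let $f,m:\Gamma\to\mathbb R$ satisfy $\|f\|_\infty,\|m\|_\infty=O(\sqrt d)$ and $\|\hat m\|_\infty^2=O(d^{-9A})$ as $d\to\infty$. Let $\hat f$ be supported on a set of at most $d$ characters that includes the constant one. If an SQ algorithm of cost $(d/\gamma)^A$ has factor $C(d)$, then*
$$\|fx_I+m\|_p\le C(d)\,\|f(x_I-\rho_I)+m\|_p+O(1/d).$$

**Demonstrating Proposition B.6.** Set $\tau=1/d$ and $\gamma=d^{-2}$, so that the cost is at most $N=d^{3A}$. Let $X=(M,U)$ be uniform on $\Gamma\times(0,1]$. Let $Z$ list the given characters evaluated at $M$, padded with zeros.

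Under the *null* distribution $P_0$, the score is independent of $X$ and has law $\sum_i\lambda_iG_i^0$. For a large integer $B$, draw a secret $\omega=(M_0,I_1,\dots,I_B)$, with $M_0$ uniform on $\Gamma$ and the $I_v$ independent copies of $I$. Under $P_\omega$, the law of $S$ given $X$ is
$$G_i^0+\tau\big(f(y)x_i+m(y)\big)\beta,\qquad y=M+M_0,\quad i=I_{\lceil BU\rceil}.$$
For large $d$, (11) applies. The rule $\bar q-\tau f(M+M_0)$ is linear in $Z$ with values in $[0,1]$, and its coefficient vector has norm at most $1$ by Parseval's identity. Its gap is $\tau(f(y)(x_i-\rho_i)+m(y))$, while the constant rule $\bar q$ has gap $\tau(f(y)x_i+m(y))$.

Fix a query $\psi$. Given $M_0$, the difference $P_\omega\psi-P_0\psi$ has variance at most $1/B$, since $P_\omega\psi$ averages $B$ independent terms in $[-1,1]$. Because $\sum_i\lambda_ix_i=0$, its mean is
$$\tau\,\mathbb E_M[m(M+M_0)\bar\psi(M)],\qquad\bar\psi(M)=\mathbb E_U\int\psi((M,U),s)\,d\beta(s).$$
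Here $|\bar\psi|\le2$. Parseval's identity in $M_0$ gives
$$\mathbb E_\omega(P_\omega\psi-P_0\psi)^2\le4\tau^2\|\hat m\|_\infty^2+1/B.$$

Let the oracle answer $P_0\psi$ whenever this is allowed, and let $h_0$ be the output when all answers are $P_0\psi$. For each random seed, that run makes a fixed list of at most $N$ queries. By Markov's inequality and a union bound, the output under $P_\omega$ differs from $h_0$ with probability at most
$$N^3\big(4\tau^2\|\hat m\|_\infty^2+1/B\big)=O(d^{-2})+N^3/B.$$

Under $P_0$ we have $\mathrm{OPT}_p=0$, so $\mathbb E\|h_0-\bar q\|_p\le\gamma/\underline u$. Under $P_\omega$, the expected error of $h_0$ is therefore at least that of $\bar q$ minus $\kappa\gamma$. All errors are at most $1$. Averaging the algorithm's guarantee over $\omega$ and letting $B\to\infty$, the law of large numbers gives
$$\tau\|fx_I+m\|_p\le C(d)\,\tau\|f(x_I-\rho_I)+m\|_p+(1+\kappa)\gamma+O(d^{-2}).$$
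Divide by $\tau$.

**Demonstrating part (iii).** Take $x_i=0$, $\rho_i=1$, and $f,m$ from Lemma 6.3 with $a=18A+2$. The proposition gives $1\le C(d)\|m-f\|_p+O(1/d)$. Since $J^2=(\log_2d)/(2a^2)$, it follows that $C(d)\ge d^\nu$ for all large $J$, with $\nu=(1/p-1/2)/(3a^2)$.

On these distributions, the gradient of the expected quantile loss at the constant rule $\bar q$ is $\tau\,\mathbb E[Z\,m(M+M_0)]$. This vanishes by Lemma 6.3(i), so $\bar q$ minimizes that convex loss. This proves the remark after Lemma 6.3.

**Demonstrating part (ii).** Part (iii) covers $p=1$, so let $p>1$ not be an even integer. By Lemma 5.4, some configuration with $x\ne0$ attains equality in (5). It has $c\ne0$ because $C_{p,\kappa}>1$, and we rescale so that $c=1$.

In the notation of Section B.4, $\sum_i\lambda_ih(x_i,\rho_i)=0=a_p\sum_i\lambda_ix_i$. So each inequality $h(x,\rho_i)\le a_px$ is tight at $x_i$, and hence $\partial_xh(x_i,\rho_i)=a_p$.

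Let $\xi$ be standard normal and let $P_j$ be the orthonormal Hermite polynomials. The function $\mathrm{sign}(\xi)|\xi|^{p-1}$ is square integrable and is not a polynomial. Hence for some $j\ge9A$,
$$\sigma_j:=\mathbb E\big[P_j(\xi)\,\mathrm{sign}(\xi)|\xi|^{p-1}\big]\ne0.$$
The function
$$D(\epsilon)=\|\xi x_I+\epsilon P_j(\xi)\|_p^p-C_{p,\kappa}^p\|\xi(x_I-\rho_I)+\epsilon P_j(\xi)\|_p^p$$
has $D(0)=0$ and, by dominated convergence, $D'(0)=a_p\sigma_j\ne0$. Fix $\epsilon$ with $D(\epsilon)>0$.

Now identify $\Gamma$ with $\{\pm1\}^n$, where $n=d-1$, and put
$$f=n^{-1/2}\sum_{l}y_l,\qquad m_0=\binom nj^{-1/2}\sum_{|\mathcal I|=j}\prod_{l\in\mathcal I}y_l,\qquad m=\epsilon\,m_0\,\mathbb 1\{|m_0|\le\sqrt n\}.$$
By Fact C.1, every moment of $m_0$ is bounded uniformly in $n$. So $\|m-\epsilon m_0\|_p$ decays faster than any power of $n$, and $\|\hat m\|_\infty^2=O(n^{-j})$. Proposition B.6 therefore applies.

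By Fact C.1 again, the two norms in the proposition converge to the two norms in $D(\epsilon)$. Hence $\liminf_dC(d)>C_{p,\kappa}$. ∎

## B.7. Proof of Lemma 6.3

We define $m$ as a function of the corank that is orthogonal to all low-rank characters, and let $f$ interpolate it at small coranks.

Write $j=j(M)$ for the dimension of the kernel of $M$, and $\pi_j$ for the probability of that dimension. By Fact C.2, $2^{-j^2}/16\le\pi_j\le4\cdot2^{-j^2}$. The characters are $\chi_Y(M)=(-1)^{\mathrm{tr}(Y^\top M)}$.

Let $k=aJ$, so that $J<k\le n$ and $2^{k^2}=2^{nJ}=\sqrt d$. Using Gaussian binomial coefficients, define
$$\mu_j=(-1)^j\,2^{\binom j2-j(k-1)}\binom kj_2,\qquad m(M)=m_j:=\mu_j/\pi_j,$$
both of which vanish for $j>k$. Let $f(M)=f_j$ be the polynomial of degree at most $J$ in $2^j$ that agrees with $m_j$ for $j=0,\dots,J$.

**Claim B.7.** *We have $\hat f(Y)=0$ if $\operatorname{rank}Y>J$, and $\hat m(Y)=0$ if $\operatorname{rank}Y<k$.*

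**Claim B.8.** *With absolute constants, $|m_j|,|f_j|=O(2^{j(j+1)/2})$ and $|f_j|=O(2^{nJ})$.*

At most $2^{2nJ}=d$ matrices have rank at most $J$, so Claim B.7 gives (i). Claim B.8 gives the supremum bounds in (ii), since $m_j=0$ for $j>k$.

Because $m$ is invariant under invertible row and column operations, $\hat m(Y)$ depends only on the rank of $Y$. Each rank $r\ge k$ is shared by at least $2^{2nr-r^2}/16\ge2^{nk}/16$ matrices. Parseval's identity now gives
$$\|\hat m\|_\infty^2\le16\cdot2^{-nk}\|m\|_\infty^2=O(d^{1-a/2}).$$

For (iii), we have $\|m\|_1\ge|\mu_0|=1$. Since $f_j=m_j$ for $j\le J$, for $p<2$,
$$\|m-f\|_p^p\le O(1)\sum_{j>J}2^{pj(j+1)/2-j^2}\le2^{-(1-p/2)J^2+O(J)}.$$

**Demonstrating Claim B.7.** The quantity $2^{sj(M)}$ counts $s$-tuples of kernel vectors, so
$$2^{sj(M)}=2^{-ns}\sum_{u_1,v_1,\dots,u_s,v_s\in\mathbb F_2^n}\chi_{\sum_lu_lv_l^\top}(M).$$
Its Fourier coefficients are positive on matrices of rank at most $s$ and zero elsewhere. This proves the statement for $f$.

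For $0\le s<k$, the product formula in Fact C.2 gives
$$\mathbb E[m\,2^{sj}]=\sum_j\mu_j2^{sj}=\prod_{i=0}^{k-1}\big(1-2^{i+s-k+1}\big)=0.$$
The left side is a combination, with positive coefficients, of the values of $\hat m$ at ranks $0,\dots,s$. Induction on $s$ shows that these values vanish.

**Demonstrating Claim B.8.** The bound $\binom kj_2\le4\cdot2^{j(k-j)}$ gives $|\mu_j|\le4\cdot2^{-\binom j2}$, and hence $|m_j|\le64\cdot2^{j(j+1)/2}$.

By the inversion formula in Fact C.2,
$$f_j=\sum_{i\le J}b_i\binom ji_2,\qquad b_i=\sum_{l\le i}(-1)^{i-l}2^{\binom{i-l}2}\binom il_2m_l.$$
Since $\binom{i-l}2+l(i-l)+\binom l2=\binom i2$, we obtain
$$|b_i|\le O(1)\sum_{l\le i}2^{\binom i2+l}=O(2^{i(i+1)/2}).$$
Therefore $|f_j|\le O(1)\sum_{i\le\min\{j,J\}}2^{ij-\binom i2}$, which is $O(2^{nJ})$. It is also $O(2^{j(j+1)/2})$, because $ij-\binom i2=\binom{j+1}2-\binom{j-i+1}2$. ∎

# C. Auxiliary results

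We use the following standard facts without proof.

**Fact C.1** (Bonami's inequality and the Hermite limit). *A polynomial $P$ of degree $j$ on the uniform cube $\{\pm1\}^n$ satisfies $\|P\|_s\le(s-1)^{j/2}\|P\|_2$ for $s\ge2$. For fixed $j$, the pair*
$$\Big(n^{-1/2}\sum_ly_l,\ \ \binom nj^{-1/2}\sum_{|\mathcal I|=j}\prod_{l\in\mathcal I}y_l\Big)$$
*converges in law to $(\xi,P_j(\xi))$ as $n\to\infty$, where $\xi$ is standard normal and $P_j$ is the $j$-th orthonormal Hermite polynomial.*

**Fact C.2** (Counting over $\mathbb F_2$). *The number of $n\times n$ matrices of rank $r$ is $\prod_{i<r}(2^n-2^i)^2/(2^r-2^i)$, which lies between $2^{2nr-r^2}/16$ and $4\cdot2^{2nr-r^2}$.*

*The Gaussian binomial coefficient $\binom ji_2=\prod_{l<i}(2^j-2^l)/(2^i-2^l)$ is a polynomial of degree $i$ in $2^j$. It vanishes for integers $0\le j<i$, and is at most $4\cdot2^{i(j-i)}$ for $j\ge i$. Moreover,*
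$$\sum_{j=0}^k(-1)^j2^{\binom j2}\binom kj_2x^j=\prod_{i=0}^{k-1}(1-2^ix),$$
*and $m_j=\sum_{i\le j}b_i\binom ji_2$ for all $j$ if and only if $b_i=\sum_{l\le i}(-1)^{i-l}2^{\binom{i-l}2}\binom il_2m_l$ for all $i$.*
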